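\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gb}{\bar G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sharp limits to domination by uniform routing\\ in load balancing networks of processor sharing queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $c$ processor sharing queues with Poisson arrivals at load $\rho<1$, in which each task joins a queue no longer than a uniformly chosen one and stays there. For exponential service, Graham proved that these networks are dominated by uniform routing, and based perfect simulation algorithms on this fact. We determine what remains of the domination when the service law is new better than used, with mean $1$ and survival function $\Gb$, and the policy does not know service durations in advance. Let $\alpha$ solve $\rho(1+\alpha)\int_0^\infty\Gb^{1+\alpha}=1$, with $\alpha=\infty$ if there is no solution. The largest $p$-th moment of the queue length over all these policies is bounded in $c$ if $p<\alpha$, and is $c^{p/\alpha-1+o(1)}$ if $p\ge\alpha$. The lower bound is achieved in equilibrium by asymmetric policies which use only the current queue lengths. Thus, for every non-exponential law of this kind and at high enough load, the mean delay can exceed that of uniform routing by any prescribed power of $c$. The critical load for the mean is $4/5$ for Erlang-2 service and $1/2$ for deterministic service. Above the critical load, no process with mean queue lengths bounded in $c$ dominates the whole class.
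\end{abstract}

\section{Introduction}\label{sec-intro}

This paper shows how far the comparison between load balancing and uniform routing can be carried beyond exponential service. It provides an example in which the comparison fails by a power of the number of queues, and a bound showing that this power is the largest possible.

Graham~\cite{Graham} defines a load balancing network of $c$ queues by a simple rule: each arriving task joins a queue which is no longer than a uniformly chosen one. With exponential service, every such network is dominated by the uniform routing (UR) network in a preorder of increasing convex type~\cite[Thms~2--3]{Graham}. Its three perfect simulation algorithms all rest on this domination. The extension to general service laws is left open in~\cite[Sect.~7, Question~3]{Graham}.

Processor sharing (PS) is the natural discipline for such an extension. Under PS and UR, the equilibrium queue lengths are i.i.d.\ geometric with mean $\rho/(1-\rho)$ at load $\rho$, whatever the service law. Connor and Kendall~\cite{CK} simulate this very system backward in time in their perfect simulation of the $M/G/c$ queue. One could therefore hope to keep the same dominating process, perhaps with slower servers. We prove that this is impossible for the class as a whole.

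We consider PS networks without work stealing, and policies which may use the entire past but do not know service durations in advance. The service law has mean $1$ and survival function $\Gb$, and is new better than used (NBU). This covers all laws with increasing failure rate, such as the Erlang, uniform and deterministic laws. Let
\begin{equation}\label{eq-alpha}
\kappa(r)\triangleq(1+r)\int_0^\infty\Gb(x)^{1+r}\dd x\,,
\qquad
\alpha\triangleq\inf\{r\ge0:\rho\kappa(r)\ge1\}\in(0,\infty]\,.
\end{equation}
The results concern the long-run length of a uniformly chosen queue.

First, for $r<\alpha$, its $r$-th moment is bounded uniformly over $c$ and over all load balancing policies, and for $p>r$ its $p$-th moment is $O(c^{p/r-1})$ (Theorem~\ref{thm-upper}).

Second, for $r>\alpha$ and $c$ large, there is a load balancing policy under which this length is at least $k$ with probability at least of order $k^{-r}$, for all $k\le c^{1/r}$ (Theorem~\ref{thm-lower}). This policy uses only the current queue lengths, so that with exponential service it would be dominated by UR. It is asymmetric and is designed to be bad. We do not claim that any classic policy behaves in this way.

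The worst mean queue length, and hence the worst mean delay, is thus bounded in $c$ if $\rho<1/\kappa(1)$, and is $c^{1/\alpha-1+o(1)}$ otherwise (Theorem~\ref{thm-main}). For deterministic service at load $0.9$ it is $c^{8+o(1)}$, whereas the mean queue length of UR is $9$. For every non-exponential NBU law, the exponent $1/\alpha-1$ goes to infinity as $\rho$ goes to $1$.

The mechanism is the following. A PS queue filled by a burst of new tasks stays long for more time than it would with exponential service. During this time it is often the uniformly chosen queue, and each such choice allows the policy to add a task to another long queue. Bursts of one size thus pay for bursts of a larger size. This is akin to Simon's preferential attachment model for power laws~\cite{Simon}.

Section~\ref{sec-defs} gives the definitions, recalls earlier work, and studies $\alpha$. Section~\ref{sec-upper} proves the moment bounds and deduces stability. Section~\ref{sec-cascade} constructs a cascade of bursts driven by an external clock. Section~\ref{sec-policy} stores this clock in the queue lengths and proves the lower bound in equilibrium. Section~\ref{sec-dom} draws the consequences for dominating processes.

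\section{Load balancing networks with general service}\label{sec-defs}

\subsection{General definitions}

Tasks arrive according to a Poisson process of intensity $\lambda=\rho c$, where $0<\rho<1$ and $c\ge2$. Their service durations are i.i.d.\ copies of a random variable $S$ of mean $1$, independent of the arrivals. We always assume that $\Gb(x)\triangleq\P(S>x)$ is NBU, that is,
\[
\Gb(x+y)\le\Gb(x)\Gb(y)\,,\qquad x,y\ge0\,.
\]
Each task is allocated at arrival to one queue and stays there. A queue holding $n$ tasks serves each of them at speed $1/n$. Its length at time $t$ is denoted by $X^i(t)$, where $i$ is its index. The history $\mathcal G_t$ records the arrivals, the allocations, the departing tasks, and the random draws of the policy up to time $t$.

\begin{definition}[Load balancing policy]\label{def-policy}
A policy is given by $(\mathcal G_t)$-predictable intensities $\lambda^i(t)\ge0$ with sum $\lambda$. A task arriving at time $t$ is allocated to queue $i$ with probability $\lambda^i(t)/\lambda$, using a new random draw. The policy is \emph{load balancing} if
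\begin{equation}\label{eq-rule}
\sum_{i=1}^c(\lambda^i(t)-\rho)\ind_{\{X^i(t-)\ge k\}}\le0\,,\qquad k\ge1\,.
\end{equation}
It is \emph{memoryless} if the $\lambda^i(t)$ are fixed functions of the queue length vector $X(t-)$. For $p>0$ and the network started empty, let
\[
M_p\triangleq\limsup_{T\to\infty}\frac1{cT}\int_0^T\sum_{i=1}^c\E\bigl(X^i(t)^p\bigr)\dd t\,.
\]
\end{definition}

Condition~\eqref{eq-rule} says that the joined queue is stochastically no longer than a uniformly chosen one. By quantile coupling, it is equivalent to the routing rule of~\cite[Def.~1]{Graham}. It appears in the form~\eqref{eq-rule} in~\cite{You}, for exponential service. It implies that
\begin{equation}\label{eq-rule-f}
\sum_i\lambda^i(t)f(X^i(t-))\le\rho\sum_if(X^i(t-))\quad\text{for every non-decreasing } f\,.
\end{equation}
UR is the policy $\lambda^i\equiv\rho$. We shall use the classic fact that the length of a $M/G/1$ PS queue at load $\rho<1$ converges in law to the geometric law $((1-\rho)\rho^n)_{n\ge0}$, see~\cite[Sect.~3.3]{Kelly}.

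\subsection{Earlier work on non-exponential service}

Whitt~\cite{Whitt} showed that joining the shortest queue (JSQ) need not be optimal under the FCFS discipline. Bramson, Lu and Prabhakar~\cite{BLP} found power-law queue length tails for the shortest of $d$ FCFS queues, caused by power-law service tails. Here the service law may be bounded.

The closest work is that of Bramson~\cite{Bramson}. It proves stability of subcritical JSQ networks for all non-idling disciplines, and tightness of the equilibrium marginals for symmetric families of such networks. Its Section~7 exhibits JSQ networks of two queues whose workloads are much larger than under UR, using a specially designed discipline which holds back the tasks with large residual durations. In the present paper the discipline is plain PS, the service law is fixed, the loss concerns queue lengths, and its exponent in $c$ is determined.

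Under PS, the performance of JSQ has been observed to be nearly insensitive to the service law~\cite{GHSW,GW}. Our results show that this does not extend to all load balancing policies based on queue lengths.

\subsection{The critical exponent}

\begin{lemma}\label{lem-nbu}
The following holds for $\kappa$ and $\alpha$ defined in~\eqref{eq-alpha}.
\begin{enumerate}
\item\label{it-tail} $\Gb(0)=1$ and $\Gb(x)\le2^{-\lfloor x/2\rfloor}$.
\item\label{it-trunc} $(1+r)\int_0^\infty\Gb^{1+r}\ind_{\{\Gb\ge v\}}\dd x\ge\kappa(r)(1-v^{1+r})$ for $r\ge0$ and $0\le v\le1$.
\item\label{it-mono} The function $\kappa$ is continuous and $\kappa(0)=1$. It is constant if $S$ is exponential, and strictly increasing otherwise.
\item\label{it-h} $\alpha<\infty$ if and only if $\Gb(x)>e^{-\rho x}$ for some $x$. In this case there are $h\in(0,\rho)$ and $y_0>0$ such that $\Gb(y)\ge e^{-hy}$ on $[0,y_0]$.
\end{enumerate}
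\end{lemma}

\begin{proof}
Item~\ref{it-tail} follows from $0<\Gb(0)\le\Gb(0)^2$, $\Gb(2)\le1/2$, and the NBU property. For Item~\ref{it-trunc}, let $v>0$ and $y=\inf\{x:\Gb(x)<v\}$. Then $\Gb(y)\le v$, and thus $\int_y^\infty\Gb^{1+r}\le v^{1+r}\int_0^\infty\Gb^{1+r}$.

For $r'>r$, integrating Item~\ref{it-trunc} against $(r'-r)v^{r'-r-1}\dd v$ on $[0,1]$ yields $\kappa(r')\ge\kappa(r)$. Since $\kappa$ is analytic, it is strictly increasing or constant. If it is constant, then the image of the measure $\Gb(x)\dd x$ by $\Gb$ has the moments of the uniform law on $[0,1]$, and is thus this law. The set $\{\Gb>v\}$ then has length $-\log v$, so that $S$ is exponential. The converse is immediate.

If $\Gb(x)\le e^{-\rho x}$ for all $x$, then $\rho\kappa\le1$, and $\alpha=\infty$ by Item~\ref{it-mono}. Otherwise $\Gb(x_0)\ge e^{-h_0x_0}$ for some $x_0>0$ and $h_0\in(0,\rho)$. For $0<y\le x_0$ the NBU property yields $\Gb(y)^{\lfloor x_0/y\rfloor}\ge\Gb(x_0)$. Hence, for $h\in(h_0,\rho)$, we have $\Gb(y)\ge e^{-hy}$ for all small $y$. This implies that $\lim_{r\to\infty}\kappa(r)\ge1/h>1/\rho$.
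\end{proof}

Thus $\rho\kappa(r)<1$ for $r<\alpha$ and $\rho\kappa(r)>1$ for $r>\alpha$. If $S$ is not exponential, then $\alpha\to0$ as $\rho\to1$. Moreover $\kappa(1)=2\,\E\min(S,S')$ for an independent copy $S'$ of $S$. Here are some examples.
\[
\begin{array}{l|c|c|c}
\text{service law}&\kappa(r)&\alpha&1/\kappa(1)\\\hline
\text{deterministic}&1+r&(1-\rho)/\rho&1/2\\
\text{uniform on }[0,2]&2(1+r)/(2+r)&2(1-\rho)/(2\rho-1)^+&3/4\\
\text{Weibull of shape }\nu>1&(1+r)^{1-1/\nu}&\rho^{-\nu/(\nu-1)}-1&2^{1/\nu-1}
\end{array}
\]
For the Erlang-2 law, $1/\kappa(1)=4/5$, and $\alpha$ is finite at every load by Item~\ref{it-h}.

\section{Moment bounds and stability}\label{sec-upper}

Let $N^i(x)$ be the number of tasks in queue $i$ whose residual duration exceeds $x$. Without further arrivals, the queue has length $N^i(x)$ once its remaining tasks have each received $x$ more units of service. Increasing $x$ by $\mathrm dx$ then takes time $N^i(x)\dd x$. Hence
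\begin{equation}\label{eq-clear}
\int_0^\infty N^i(x)f(N^i(x))\dd x
\end{equation}
is the integral of $f(X^i(t))$ until the queue empties. For $f(n)=n$ this is the total remaining sojourn time, which Bonomi~\cite{Bonomi} used as a routing criterion. We shall build a Lyapunov function from the case $f(n)=n^r$.

\begin{theorem}\label{thm-upper}
Let $0<r<\alpha$ and $p\ge r$. There is a constant $C$, depending only on $\Gb,\rho,r,p$, such that for every $c$ and every load balancing policy
\[
M_p\le C\,c^{p/r-1}\,.
\]
Moreover, if $\rho\kappa(1)<1$ then $M_1\le\rho/(1-\rho\kappa(1))$.
\end{theorem}

\begin{proof}
Choose $\eps>0$ such that $2\eta\triangleq1-\rho(1+\eps)(\kappa(r)+(2+r)\eps)>0$. Let $s\triangleq(p-r)/(1+r)$ and
\[
\Sigma\triangleq\sum_i(X^i)^r\,,\qquad Z\triangleq\sum_i(X^i)^{1+r}\,,\qquad
V\triangleq\eps Z+\sum_i\int_0^\infty N^i(x)^{1+r}\dd x\,.
\]
Constants $C$ may change from line to line. By~\eqref{eq-clear}, $V$ decreases at speed $\Sigma$ between jumps. It jumps downward at departures. The arrival of a task of duration $S$ at queue $i$ increases it by at most
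\[
D^i\triangleq(1+r)\Bigl(\int_0^S(N^i(x)+1)^r\dd x+\eps(X^i+1)^r\Bigr)\le(1+r)(S+\eps)(X^i+1)^r\,.
\]
Let $\bar D^i$ be the average of $D^i$ over $S$. For $V,D\ge0$,
\[
(V+D)^{1+s}-V^{1+s}\le(1+s)D(V+D)^s\le(1+s)\bigl((1+\eps)V^sD+CD^{1+s}\bigr)\,.
\]
Since $V(0)=0\le V(T)$, the compensation formula applied to $V^{1+s}$ yields
\begin{equation}\label{eq-dynkin}
0\le\int_0^T\E(A(t))\dd t\,,\qquad
A\triangleq-V^s\Sigma+\sum_i\lambda^i\Bigl((1+\eps)V^s\bar D^i+C(X^i+1)^{r(1+s)}\Bigr)\,,
\end{equation}
where the last term is absent if $s=0$. All terms are integrable, since the number of arrivals and the work arrived by time $T$ have all their moments.

Let $\E_t$ and $\|\cdot\|_m$ denote the expectation and the $L^m$ norm given $\mathcal G_t$. Given $\mathcal G_t$, the residual durations are independent, and that of a task with attained service $y$ has survival function $\Gb(y+\cdot)/\Gb(y)\le\Gb$. This has two consequences.

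First, $\int N^i(x)^{1+r}\dd x$ is at most $(X^i)^r$ times the work in queue $i$, so that $\|V\|_m\le C_mZ$ for every $m\ge1$. Setting $v\triangleq\E_t(V^s)$, we obtain
\begin{equation}\label{eq-v}
\eps^sZ^s\le v\le\|V^s\|_2\le CZ^s\,.
\end{equation}
Second, if $X^i=n$ then $N^i(x)$ is stochastically smaller than a binomial variable $B_{n,x}$ with parameters $n$ and $\Gb(x)$. We have $\bar D^i\le\kappa(r)n^r+\eps(1+r)(n+1)^r+\xi^i$, where
\[
\xi^i\triangleq(1+r)\int_0^\infty\Gb(x)\bigl((N^i(x)+1)^r-(n\Gb(x))^r\bigr)^+\dd x\,.
\]
The Minkowski inequality, the law of large numbers and dominated convergence yield
\[
\|\xi^i\|_2\le(1+r)\int_0^\infty\Gb(x)\,\bigl\|\bigl((B_{n,x}+1)^r-(n\Gb(x))^r\bigr)^+\bigr\|_2\dd x=o(n^r)\,,\qquad n\to\infty\,.
\]
By the Cauchy--Schwarz inequality and~\eqref{eq-v},
\[
\E_t(V^s\bar D^i)\le v\bigl((\kappa(r)+(2+r)\eps)(X^i)^r+C\bigr)\,.
\]
The $\lambda^i(t)$ are $\mathcal G_t$-measurable, and~\eqref{eq-rule-f} now gives
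\begin{equation}\label{eq-drift}
\E_t(A)\le v(-2\eta\Sigma+Cc)+C\sum_i(X^i+1)^{r(1+s)}\,.
\end{equation}
If $p=r$ then $v=1$ and the last term is absent, and~\eqref{eq-dynkin} yields $M_r\le C$.

Let $p>r$. Since $Z\le\Sigma^{(1+r)/r}$, we have $v\le C\Sigma^{(p-r)/r}$. Distinguishing according to whether $\eta\Sigma\ge Cc$ or not, the first term in~\eqref{eq-drift} is at most $-\eta v\Sigma+Cc^{p/r}$. Moreover
\[
v\Sigma\ge\eps^s\bigl(\max_iX^i\bigr)^{p-r}\Sigma\ge\eps^s\sum_i(X^i)^p\,,
\qquad r(1+s)<p\,.
\]
Hence $\E_t(A)\le-\frac12\eta\eps^s\sum_i(X^i)^p+Cc^{p/r}$, and~\eqref{eq-dynkin} yields the bound on $M_p$.

For the last statement take $r=1$ and $\eps=s=0$. The jump of $V$ at an arrival is exactly $\int_0^S(2N^i(x)+1)\dd x$, with conditional mean at most $1+\kappa(1)X^i$. The conditional drift of $V$ is thus at most $\rho c-(1-\rho\kappa(1))\sum_iX^i$.
\end{proof}

For exponential service the last bound is $\rho/(1-\rho)$, the value for UR. We now deduce that stability survives at every load.

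\begin{theorem}\label{thm-stable}
Under a memoryless load balancing policy, the returns to the empty state split the process into i.i.d.\ cycles of finite mean length. The network started empty converges in law to an equilibrium, in which $\frac1c\sum_i\E((X^i)^p)=M_p$ and the mean total work is at most $cM_1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm-upper} yields $M_1<\infty$. The total work has conditional mean at most $\sum_iX^i$. Hence the time average of the probability that it is at most $y\triangleq2cM_1+1$ is eventually at least $1/2$. From such a state, the network is empty $y$ time units later with probability at least $e^{-\lambda y}$. The network is thus empty for a positive fraction of the time. Since empty periods are exponential with mean $1/\lambda$, the cycle length has a finite mean and a density. The rest is standard for regenerative processes, see~\cite[Chap.~VI]{Asmussen}.
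\end{proof}

\begin{remark}
The discipline matters. Under FCFS with NBU service, a task which finds $n$ tasks has conditional mean sojourn time at most $n+1$. Then~\eqref{eq-rule-f} yields $M_1\le\rho/(1-\rho)$ at every load.
\end{remark}

\section{A cascade of bursts}\label{sec-cascade}

In this section and the next, $\alpha<\infty$ and $r>\alpha$ is fixed. We shall have order $cn^{-r}$ queues which periodically receive bursts of size $n$, for $n$ in a geometric sequence.

A burst has three stages. The queue is first \emph{filled} quickly up to length $n$. It then \emph{coasts} at intensity $\rho$ for a short time, and finally \emph{drains}. In the sum~\eqref{eq-rule}, filling contributes positively, coasting does not contribute, and draining contributes negatively. New tasks leave slowly, so that coasting lifts the queue above length $n$. This will allow each burst size to be paid for by strictly smaller sizes.

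\subsection{Choice of the parameters}

For $\delta,\sigma>0$ and $\eps\ge0$ let
\begin{gather*}
g(x)\triangleq(1+\rho\sigma)\Gb(x+\delta)\,,\qquad g_\eps(x)\triangleq(g(x+\eps)-2\eps)^+\,,\\
\tau_\eps(z)\triangleq\int_0^\infty g_\eps\ind_{\{g_\eps\ge z\}}\dd x\,,\qquad w(z)\triangleq(\tau_\eps(z)-2\eps)^+\,.
\end{gather*}
We shall see that a burst of size $n$ keeps its queue at length at least $zn$ during a time $w(z)n$ of the draining stage.

\begin{lemma}\label{lem-param}
There are $0<\eps\le\delta\le1/4$ and $0<\sigma<(1-\eps)\delta\Gb(2\delta)$ such that $w(1)>0$ and, for every $u\in(0,1+\eps]$, the numbers $z_j\triangleq ue^{\eps j}$ satisfy
\begin{equation}\label{eq-budget}
\rho\sum_{j\ge1}z_j^r\,w(z_j)\ge1+D(u)\,,\qquad D(u)\triangleq\sum_{j\ge0}z_j^r(1+\eps-z_j)^+\,.
\end{equation}
\end{lemma}

\begin{proof}
Take $h$ and $y_0$ from Lemma~\ref{lem-nbu}, fix $\theta\in(h/\rho,1)$, and set $\sigma=\theta\delta$. For small $\delta$ we have $\Gb(2\delta)>\theta$ and $(1+\rho\sigma)e^{-h\delta}>1$, and thus $g(x)>e^{-hx}$ on $[0,y_0/2]$. Let
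\[
I(v)\triangleq\rho(1+r)\int_0^\infty g^{1+r}\ind_{\{g\ge v\}}\dd x\,,\qquad v_0\triangleq e^{-hy_0/2}\,.
\]
For $v_0\le v\le1$, this bound on $g$ gives $I(v)\ge(\rho/h)(1-v^{1+r})$. For $0\le v\le v_0$, Item~\ref{it-trunc} of Lemma~\ref{lem-nbu} gives
\[
I(v)\ge\rho\kappa(r)(1-v^{1+r})-(1+r)\delta\,,
\]
which exceeds $1-v^{1+r}$ for small $\delta$ since $\rho\kappa(r)>1$. Fix such a $\delta$. Then $I(v)\ge(1-v^{1+r})^+$ for all $v\ge0$. The inequality is strict at $0$, and on the non-empty interval $(1,g(0))$ since $g$ is right-continuous.

Consider the continuous function
\[
\Phi(u)\triangleq\int_u^\infty z^{r-1}\bigl(\rho\tau_0(z)-(1-z)^+\bigr)\dd z\,,\qquad u\ge0\,.
\]
By the Fubini theorem,
\[
\Phi(0)=\frac{I(0)-1}{r(1+r)}\,,\qquad
\Phi(u)=\frac{u^r}{1+r}\int_u^\infty\frac{I(v)-(1-v^{1+r})^+}{v^{1+r}}\dd v\,,\quad u>0\,.
\]
Indeed, the terms involving $g$ equal $\frac\rho r\int g\,(g^r-u^r)^+\dd x$ in both expressions, and the others are elementary. Hence $\Phi$ is bounded away from $0$ on an interval $[0,u^*]$ with $u^*>1$.

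Since $w$ is non-increasing, comparing sums with integrals yields
\[
\eps\Bigl(\rho\sum_{j\ge1}z_j^rw(z_j)-D(u)\Bigr)\ge\int_u^\infty z^{r-1}\bigl(\rho w(ze^\eps)-(1+\eps-ze^{-\eps})^+\bigr)\dd z\,.
\]
As $\eps\downarrow0$ we have $g_\eps\uparrow g$, and $w(ze^\eps)\to\tau_0(z)$ for all but countably many $z$. The integrand is dominated by a multiple of $z^{r-1}\ind_{\{z\le2\}}$. The right-hand side thus converges to $\Phi(u)$ uniformly in $u$, which proves~\eqref{eq-budget} for small $\eps$. The other requirements hold for small $\eps$ since $g(0)>1$ and $\sigma<\delta\Gb(2\delta)$.
\end{proof}

We fix these parameters, and then $R\ge2$ such that
\begin{equation}\label{eq-R}
R\,\eps\,\E\min(S,\eps)>1\,,\qquad\text{and set}\qquad u_1\triangleq1/R+\sigma<1\,.
\end{equation}
Note that $w\le2$, that $w$ vanishes on $[2,\infty)$, and that $D$ is bounded.

\subsection{A queue driven by a clock}

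A \emph{$\zeta$-clock} is a right-continuous function $\chi:\R_+\to\R_+$ such that $\chi(0)=0$ and
\[
|\chi(t')-\chi(t)-(t'-t)|\le\zeta(1+t'-t)\,,\qquad t\le t'\,.
\]
It need not be monotone. Consider a queue with a \emph{size} $n>0$ and an \emph{offset} $b\ge0$. When the clock reads $y\ge b$, its \emph{phase} is $u\triangleq(y-b)/n\bmod4$. If its length is $x$, its \emph{scheduled intensity} is then
\begin{equation}\label{eq-schedule}
\begin{cases}
R\,\ind_{\{x<(Ru+\eps)n\}}&\text{if }0\le u<1/R\text{ (filling),}\\
\rho&\text{if }1/R\le u<u_1\text{ (coasting),}\\
0&\text{if }u_1\le u<4\text{ (draining).}
\end{cases}
\end{equation}
When $y<b$ it has no phase and its scheduled intensity is $0$. For $z>0$ let
\[
U(z)\triangleq\bigl(u_1+\eps\,,\;u_1+\eps+w(z)\bigr)\subset(u_1,4)\,.
\]

\begin{lemma}\label{lem-one}
For every $\eps'>0$ there are an integer $n_0\ge1$ and $\zeta_0>0$ with the following property. Let a queue of size $n\ge n_0$ start empty and be fed at its scheduled intensity for a given $\zeta_0$-clock. If its phase at time $t$ is in $U(z)$, then its length at time $t$ is at least $zn$ with probability at least $1-\eps'$.
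\end{lemma}

\begin{proof}
Limits are taken as $n\to\infty$ and $\zeta_0\to0$, uniformly in everything else, and in probability for random quantities. We construct the input from a Poisson process of offered tasks, of intensity $R$ while filling and $\rho$ while coasting, by rejecting those forbidden by the indicator in~\eqref{eq-schedule}.

Let $s_m$ be the first time at which $\chi\ge b+4mn$, and call $[s_m,s_{m+1})$ round $m$. It lasts $4n+o(n)$, and during it $\chi(s_m+s)=b+4mn+s+o(n)$. The offered intensity is therefore $R$ for $s<n/R$, then $\rho$ until $s=u_1n$, and then $0$, except within $o(n)$ of $s=0$, $n/R$ and $u_1n$.

The amounts of work offered in distinct rounds are independent and compound Poisson, with means at most $7n/4$. Nothing is offered in the last $2n$ time units of a round. If the queue is non-empty at $s_m$, then for some $j\ge1$ the work offered in the $j$ previous rounds exceeds $2nj$. Since $S$ has an exponential moment, this has probability at most $\sum_{j\ge1}e^{-\gamma nj}=o(1)$ for some $\gamma>0$.

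Let $m$ be such that $\chi(t)=b+4mn+un$ with $u\in U(z)$. Then $t=s_m+un+o(n)$, and we may assume that the queue is empty at $s_m$. Let $t_1=s_m+n/R$, and let $t_2=s_m+u_1n+o(n)$ be a time after which the offered intensity vanishes in this round. By the functional law of large numbers, with probability $1-o(1)$ no task of this round is rejected. The numbers of its tasks arrived by $t_1$ and by $t_2$ are $n+o(n)$ and $(1+\rho\sigma)n+o(n)$. Let $t_0$ be the arrival time of the $\lceil\eps n\rceil$-th of them.

Let $v(s)\triangleq\int_{s_m}^s\ind_{\{X>0\}}X^{-1}$, where $X$ is the queue length. A task of duration $S$ arrived at $s'$ has received $\min(S,v(s)-v(s'))$ by time $s$. We claim that, with probability $1-o(1)$,
\[
v(t_1)-v(t_0)\le\eps\,,\qquad v(t_2)-v(t_1)\le\delta\,.
\]
If the first inequality fails, the first $\lceil\eps n\rceil$ tasks have received at least $\eps n\,\E\min(S,\eps)+o(n)$ within time $n/R$, which contradicts~\eqref{eq-R}. If only the second fails, each task arrived in $(t_0,t_1]$ with duration above $2\delta$ receives at least $\delta$ during $[t_1,t_2]$. These amounts add up to $(1-\eps)\delta\Gb(2\delta)n+o(n)$, which exceeds $t_2-t_1=\sigma n+o(n)$.

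Thus, at time $t_2$, every task arrived in $(t_0,t_2]$ has received at most $\delta+\eps$. By the Glivenko--Cantelli theorem, with probability $1-o(1)$ the number $N(x)$ of residual durations above $x$ at time $t_2$ satisfies
\[
N(x)\ge n\bigl((1+\rho\sigma-\eps)\Gb(x+\delta+\eps)-\eps\bigr)^+\ge ng_\eps(x)\,,\qquad x\ge0\,.
\]
By~\eqref{eq-clear}, the length then stays at least $zn$ for a time at least $n\tau_\eps(z)$. This concludes the proof, since $t-t_2=(u-u_1)n+o(n)$ and $\eps<u-u_1<\tau_\eps(z)-\eps$.
\end{proof}

We fix $n_0$ and $\zeta_0$ as in this lemma for $\eps'\triangleq1/(4+4\sup D)$.

\subsection{The cascade and the routing rule}

Let $\eta>0$ be a constant, to be chosen in Section~\ref{sec-def-policy}. Set
\[
n_\ell\triangleq n_0e^{\eps\ell}\,,\qquad m_\ell\triangleq\lceil\eta c\,n_\ell^{-r}\rceil\,,\qquad
L\triangleq\max\{\ell:n_\ell^r\le c/\log^3c\}=O(\log c)\,.
\]
The set $\mathcal W$ of \emph{working queues} is made of classes $0,\dots,L$. Class $\ell$ has $m_\ell$ queues of size $n_\ell$, with offsets $4n_L\ell+4n_\ell j/m_\ell$ for $0\le j<m_\ell$. The classes thus start one after the other, and the phases in a class are equally spaced. Intensities $(\mu^i)_{i\in\mathcal W}$ are said to be \emph{covered} in state $x$ if
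\begin{equation}\label{eq-cover}
\sum_{i\in\mathcal W}(\mu^i-\rho)\ind_{\{x^i\ge k\}}\le0\,,\qquad k>2n_0\,.
\end{equation}

\begin{lemma}\label{lem-cascade}
There is $\gamma>0$ such that the following holds for large $c$. Let the working queues start empty and be fed independently at their scheduled intensities for a given $\zeta_0$-clock $\chi$. For each $t$, with probability at least $1-e^{-\gamma\log^3c}$:
\begin{enumerate}
\item the scheduled intensities are covered at time $t$;
\item if $\chi(t)\ge4n_L(L+1)$, then for every $\ell\le L$ at least $w(1)m_\ell/10$ queues have length at least $n_\ell$ at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\min(L,\lfloor\chi(t)/(4n_L)\rfloor)$. The classes above $\ell$ have intensity $0$, and all queues in the classes below $\ell$ have a phase. A subinterval of $[0,4)$ of length $y$ contains the phases of at most $m_jy/4+1$ queues of class $j$, and of at least $m_jy/4-1$ if $j<\ell$.

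Fix an integer $k>2n_0$. A queue of class $j$ contributes positively to~\eqref{eq-cover} only if its phase lies between $(k/n_j-\eps)/R$ and $1/R$, and then it contributes at most $R$. We may thus assume that $u\triangleq k/n_\ell<1+\eps$. Let
\[
z_j\triangleq ue^{\eps j}\,,\qquad A\triangleq\eta ck^{-r}\ge\eta2^{-r}\log^3c\,.
\]
For $j\le\ell$ we have $k/n_{\ell-j}=z_j$ and $m_{\ell-j}=\lceil Az_j^r\rceil$. Since $z_\ell>2$, the terms $j\ge\ell$ in~\eqref{eq-budget} vanish. The positive contributions therefore add up to at most
\begin{equation}\label{eq-demand}
\tfrac14AD(u)+O(L)\,.
\end{equation}
Call a queue of class $j<\ell$ eligible if its phase is in $U(k/n_j)$. By~\eqref{eq-budget}, the number $m$ of eligible queues is at least $A(1+D(u))/(4\rho)-L$. By Lemma~\ref{lem-one} and the Hoeffding inequality, at least $(1-2\eps')m$ of them have length at least $k$, except with probability $e^{-2\eps'^2m}$. Each of these is draining and contributes $-\rho$. By the choice of $\eps'$,
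\[
\rho(1-2\eps')m\ge\tfrac14A\bigl(D(u)+\tfrac12\bigr)-L\,,
\]
which exceeds~\eqref{eq-demand} for large $c$. A union bound over $k\le2n_L$ proves the first statement.

For the second statement, every class $\ell$ has at least $w(1)m_\ell/4-1$ phases in $U(1)$, and $m_\ell\ge\eta\log^3c$. We apply Lemma~\ref{lem-one} and the Hoeffding inequality again, with $1-2\eps'\ge1/2$.
\end{proof}

\section{A memoryless policy implementing the cascade}\label{sec-policy}

Three things remain to be done. The clock must be read from the queue lengths, the rule~\eqref{eq-rule} must hold in every state, and the cascade must be present in equilibrium. For the last purpose the policy will occasionally empty the working queues and start again.

By Theorems~\ref{thm-upper} and~\ref{thm-stable} we can fix an integer $K\ge1$ such that, for large $c$, the time $T\triangleq c^K$ is at least $4n_L(L+1)$, and the mean equilibrium work of \emph{every} memoryless load balancing policy is at most $T/c$. Limits are now taken as $c\to\infty$.

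\subsection{Storing the clock in the queue lengths}

Let
\[
\Lambda\triangleq c^{1/5}\,,\qquad\Delta\triangleq c^{-1/10}\,,\qquad\zeta\triangleq1-\Gb(\Delta)+c^{-1/40}=o(1)\,.
\]
Call a task \emph{long} if its duration exceeds $\Delta$. Call a stream of tasks \emph{regular} if, on $[0,5T]$, all durations are at most $\log^2c$, and every interval of length $\Delta$ contains at most $(1+\zeta)\Lambda\Delta$ tasks and at least $(1-\zeta)\Lambda\Delta$ long tasks. A Poisson stream of intensity $\Lambda$ is regular with probability $1-o(1)$. This follows from Item~\ref{it-tail} of Lemma~\ref{lem-nbu}, and from Chernoff bounds of order $\exp(-\Omega(c^{1/20}))$ for the polynomially many intervals with endpoints on a grid of mesh $1/\Lambda$.

We encode a counter by graphs of polynomials, as in the superimposed codes of Kautz and Singleton~\cite{KS}. Let $q\in[c^{1/4},2c^{1/4}]$ be prime, $m\triangleq\lfloor q/2\rfloor$ and $d\triangleq4K+4$. The \emph{clock queues} are indexed by $\mathbb F_q^2$. Let $f_0,f_1,\dots$ list cyclically the $q^d\ge cT$ polynomials of degree less than $d$ over $\mathbb F_q$, and
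\[
e_j\triangleq\bigl(j\bmod q\,,\;f_{\lfloor j/q\rfloor}(j\bmod q)\bigr)\,,\qquad
E_j\triangleq\{e_i:(j-m)^+<i\le j\}\,.
\]
In state $x$, the \emph{counter} $J(x)$ is the least $j\ge0$ such that $E_j$ contains all non-empty clock queues, and is $0$ if there is no such $j$.

\begin{lemma}\label{lem-clock}
Let the clock queues start empty. Send each task of a regular stream to queue $e_{J(x)+1}$ if this queue is empty, $x$ being the current state, and discard it otherwise. For large $c$, the function $J(X(t))/\Lambda$ coincides on $[0,4T]$ with a $\zeta$-clock.
\end{lemma}

\begin{proof}
Consider first an infinite-server queue fed by the stream, in which tasks carry labels. Let $j(t)$ be the largest label present at time $t$, or $0$ if there is none, and give the label $j(t-)+1$ to a task arriving at $t$. Then $j$ increases only at arrivals, and by one.

Let $j^*(t)$ be the label of the last long task arrived by time $t$, or $0$ if there is none. By regularity this task arrived within the last $\Delta$ time units and is present, or else $t\le\Delta$. Hence $j^*\le j\le j^*+2\Lambda\Delta$, and $j^*$ increases by at least one at each long arrival. It follows that
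\[
(1-\zeta)\Lambda(t'-t-\Delta)-2\Lambda\Delta\le j(t')-j(t)\le(1+\zeta)\Lambda(t'-t+\Delta)\,,\qquad t\le t'\le4T\,.
\]
Since $3\Delta\le\zeta$, the function $j/\Lambda$, extended with slope $1$ after $4T$, is a $\zeta$-clock.

Now place the task of label $i$ in queue $e_i$, and write $j=j(t)$. The tasks present arrived within the last $\log^2c$ time units, and $2\Lambda\log^2c<m$. Their labels are therefore distinct elements of $(j-m,j]$. They occupy distinct queues of $E_j$, among which $e_j$ if $j\ge1$, and $e_{j+1}$ is empty. By induction on the arrivals, it only remains to check that no $E_{j'}$ with $0\le j'<j$ contains all the occupied queues.

If $j'\ge j-m$, then $e_j\notin E_{j'}$, by considering first coordinates. If $j'<j-m$, then $j>m>2\Lambda\Delta$, so that $t\ge\Delta$ and at least $\Lambda\Delta/2$ queues are occupied. The index sets of $E_j$ and $E_{j'}$ are disjoint and lie below $q^d$, and each involves at most two polynomials. A common point comes from two distinct polynomials, and these agree at fewer than $d$ points. Hence $|E_j\cap E_{j'}|\le4d<\Lambda\Delta/2$.
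\end{proof}

\subsection{Definition of the policy}\label{sec-def-policy}

The set $\mathcal R$ of \emph{reserved queues} consists of the working queues, the clock queues, and $\lceil\sqrt c\,\rceil$ \emph{flag queues}. The others are the \emph{base queues}. The flag is \emph{up} if some flag queue is non-empty, and \emph{down} otherwise. We define intensities $\mu^i(x)$ for $i\in\mathcal R$, depending only on the lengths of the reserved queues.
\begin{enumerate}
\item The first empty flag queue, if any, receives \emph{alarm tasks} at intensity $1/T$. It receives in addition intensity $\Lambda$ if the flag is up and some working or clock queue is non-empty.
\item If the flag is down and the clock queue $e_{J(x)+1}$ is empty, the latter receives intensity $\Lambda$.
\item\label{rule-work} If the flag is down and the scheduled intensities for the reading $J(x)/\Lambda$ are covered, the working queues receive these intensities.
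\item All other $\mu^i(x)$ are zero.
\end{enumerate}

Let $\rho_-\triangleq\rho/2$, $\rho_+\triangleq(1+\rho)/2$, and $\beta\triangleq\frac14\min(1-\rho_+,\rho_-^{2n_0})$. Let $B_0(x)$ be the set of empty base queues, and $B_1(x)$ the set of base queues of length at least $2n_0$. The state $x$ is \emph{typical} if both sets have at least $\beta c$ elements. In an atypical state the policy uses UR. In a typical state, with $\mu(x)\triangleq\sum_{i\in\mathcal R}\mu^i(x)$, it uses
\begin{equation}\label{eq-policy}
\lambda^i(x)\triangleq
\begin{cases}
\mu^i(x)&\text{if }i\in\mathcal R\,,\\[1mm]
\displaystyle\rho+\frac{\rho|\mathcal R|}{|B_0(x)|}\ind_{\{i\in B_0(x)\}}-\frac{\mu(x)}{|B_1(x)|}\ind_{\{i\in B_1(x)\}}&\text{if }i\notin\mathcal R\,.
\end{cases}
\end{equation}
We have $|\mathcal R|\le\eta c/(1-e^{-\eps r})+o(c)$ and $\mu(x)\le R|\mathcal R|$. Since $\beta$ and $R$ do not depend on $\eta$, we can fix $\eta$ so small that, for large $c$, $R|\mathcal R|\le\lambda/2$ and the intensities of the base queues are in $[\rho_-,\rho_+]$ in every state.

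\begin{lemma}\label{lem-policy}
For large $c$, this is a memoryless load balancing policy. In equilibrium, the state is atypical with probability $e^{-\Omega(c)}$.
\end{lemma}

\begin{proof}
The intensities~\eqref{eq-policy} add up to $\rho c$. Consider the sum in~\eqref{eq-rule} in a typical state. For $1\le k\le2n_0$, the base queues contribute $-\mu(x)$ and the reserved queues at most $\mu(x)$. For $k>2n_0$, the contribution of the base queues is non-positive. So is that of the clock and flag queues, which are fed only when empty, and that of the working queues by Rule~\ref{rule-work}.

Removing tasks from the input of a PS queue cannot increase its length. Indeed, as long as each remaining task has a residual duration no larger than in the original queue, the new queue is no longer and serves each task at least as fast, which preserves this property. Construct the input of each base queue by thinning its own Poisson stream of intensity $\rho_+$ with uniform marks. Starting empty, the base queues then lie between two families of i.i.d.\ $M/G/1$ PS queues of loads $\rho_-$ and $\rho_+$. As $t\to\infty$, a queue of the upper family is empty with probability $1-\rho_+$, and a queue of the lower family has length at least $2n_0$ with probability $\rho_-^{2n_0}$. There are at least $c/2$ base queues, and the Hoeffding inequality concludes.
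\end{proof}

\subsection{Power-law tails in equilibrium}

\begin{theorem}\label{thm-lower}
Let $r>\alpha$. There is $a>0$ such that, for every large enough $c$, some memoryless load balancing policy satisfies in equilibrium
\[
\frac1c\sum_{i=1}^c\P(X^i\ge k)\ge a\,k^{-r}\,,\qquad1\le k\le c^{1/r}\,.
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound for $1\le k\le n_L$ with the above policy. Indeed, we may then apply it to some $r'\in(\alpha,r)$, for which $n_L\ge e^{-\eps}(c/\log^3c)^{1/r'}\ge c^{1/r}$ for large $c$. We start the network in equilibrium and examine it at time $4T$.

\emph{Separating the reserved queues.} Split the arrivals into independent Poisson streams: an alarm stream of intensity $1/T$, a flag stream and a clock stream of intensity $\Lambda$, a stream of intensity $R$ with uniform thinning marks for each working queue, and a remainder. In a typical state, these streams realize the intensities $\mu^i$, and all unused tasks go to the base queues in proportion to~\eqref{eq-policy}.

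Let $\tilde X$ be the process on $\mathcal R$ which has the same initial state and streams, and always uses the $\mu^i$. It coincides with $X$ on $\mathcal R$ during $[0,4T]$ unless an arrival finds an atypical state. By Lemma~\ref{lem-policy}, this has probability at most $4T\lambda e^{-\Omega(c)}=o(1)$.

\emph{An alarm empties the reserved queues.} Let $\mathcal A$ be the event that there is exactly one alarm in $[0,4T]$, and that its time $t^a$ is at most $T$. Then $\P(\mathcal A)=e^{-4}$.

In equilibrium the mean total work is at most $T/c$. The mean number of non-empty flag queues equals the mean rate at which they receive work, which is at most $\Lambda+2$. Poisson arrivals see the equilibrium, and the mean number of alarms in $[0,T]$ is $1$. Hence, on $\mathcal A$ and outside an event of probability $o(1)$, the alarm finds a total work at most $T/2$ and at least half of the flag queues empty. We may likewise assume that its task is long and has duration at most $\log^2c$, and that the flag stream is regular.

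Every task placed in the flag from time $t^a$ on is alone in its queue, so that at most $2\Lambda\log^2c+1=o(\sqrt c)$ of them are present at once. An empty flag queue is thus always available. The alarm task keeps the flag up for a time $\Delta$. While the flag is up and some working or clock queue is non-empty, every interval of length $\Delta$ brings a new long task to the flag. The flag therefore stays up until the working and clock queues are all empty. These receive nothing meanwhile, and are empty by time $t^a+T/2$. After that, no reserved queue is fed until the flag goes down. Thus $\tilde X$ is empty at some first time $t^*>t^a$, and
\[
t^*\le t^a+T/2+\log^2c\le2T\,.
\]

\emph{The cascade builds up.} Condition on the alarm stream, on $\mathcal A$. Then $t^*$ is a stopping time for the other streams, which start afresh at $t^*$, and the flag stays down on $[t^*,4T]$. By Lemma~\ref{lem-clock}, with probability $1-o(1)$ the reading follows a $\zeta_0$-clock started at $t^*$, which is independent of the streams of the working queues.

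Given this clock, these streams define the process of Lemma~\ref{lem-cascade}. The working queues of $\tilde X$ coincide with it until one of their streams has an arrival at which the scheduled intensities are not covered. This happens before time $4T$ with probability at most $4T\lambda e^{-\gamma\log^3c}=o(1)$. At time $4T$ the reading is at least $T\ge4n_L(L+1)$, and the second statement of Lemma~\ref{lem-cascade} applies.

Altogether, with probability at least $e^{-4}-o(1)$, for every $\ell\le L$ at least $w(1)m_\ell/10$ coordinates of $X(4T)$ are at least $n_\ell$. Since $X(4T)$ has the equilibrium law, for large $c$
\[
\frac1c\sum_i\P(X^i\ge n_\ell)\ge\frac{e^{-5}w(1)\eta}{10}\,n_\ell^{-r}\,,\qquad0\le\ell\le L\,.
\]
For $1\le k\le n_L$, the least $n_\ell\ge k$ is at most $2n_0k$, which concludes the proof.
\end{proof}

\section{Consequences for domination}\label{sec-dom}

Let $M_p^*(c)$ be the supremum of $M_p$ over the load balancing policies of Definition~\ref{def-policy}.

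\begin{theorem}\label{thm-main}
Fix a NBU service law of mean $1$ and a load $\rho<1$. If $0<p<\alpha$ then $M_p^*(c)$ is bounded in $c$. If $p\ge\alpha$ then
\[
M_p^*(c)=c^{\,p/\alpha-1+o(1)}\,,\qquad c\to\infty\,.
\]
The same holds if the supremum is restricted to memoryless policies.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm-upper}, with $r=p$ in the first case and $r\uparrow\alpha$ in the second. For $\alpha<r<p$, Theorem~\ref{thm-lower} yields $M_p^*(c)\ge a\lfloor c^{1/r}\rfloor^{p-r}$, and we let $r\downarrow\alpha$. For $p=\alpha$, it is enough that UR has $M_p\ge\rho$.
\end{proof}

The preorder used in~\cite{Graham} is characterized in its Theorem~1: $x\preccurlyeq y$ if and only if $\sum_if(x^i)\le\sum_if(y^i)$ for all non-decreasing convex $f$. We obtain a lower bound on every dominating process, however it is constructed.

\begin{theorem}\label{thm-nodom}
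Let $\alpha<r<p$ and $p\ge1$. For large $c$, let $X$ have the equilibrium law of the policy in Theorem~\ref{thm-lower}. Every random vector $Y$ which can be coupled with $X$ so that $X\preccurlyeq Y$, a.s., satisfies
\[
\frac1c\sum_{i=1}^c\E\bigl((Y^i)^p\bigr)\ge a\lfloor c^{1/r}\rfloor^{p-r}\,.
\]
\end{theorem}

\begin{proof}
Take $f(x)=x^p$ and use Theorem~\ref{thm-lower} with $k=\lfloor c^{1/r}\rfloor$.
\end{proof}

When $\alpha<\infty$, the class is thus not dominated for large $c$ by UR, nor by UR at any fixed higher load below $1$. For deterministic or Erlang-2 service this is so at every load. When $2\rho\,\E\min(S,S')>1$ we may take $p=1$, and no system of queues with mean lengths bounded in $c$ will do. The exponential law is therefore the only NBU law for which the domination of~\cite{Graham} holds under PS for all $c$ and all $\rho<1$.

\section{Conclusion}

For PS networks with NBU service, the rule of joining a queue no longer than a uniformly chosen one still ensures stability. It also ensures bounded moments of every order below $\alpha$, and of no order above $\alpha$. An extension of the algorithms of~\cite{Graham} which dominates by queues with uniformly light tails must therefore, when $\alpha<\infty$, restrict the class of policies. We list some open questions.
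\begin{enumerate}
\item Decide whether the exponent is the same for policies which are both memoryless and exchangeable. Our policy gives different roles to different queues.
\item Find the exponent for service laws which are not NBU, and for policies with work stealing. Theorem~\ref{thm-lower} remains a lower bound when work stealing is allowed.
\item Decide whether the bound $\rho/(1-2\rho\,\E\min(S,S'))$ on the mean is attained as $c\to\infty$ below the critical load.
\item Construct a dominating process of the size required by Theorem~\ref{thm-nodom} which can be simulated backward in time.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Asmussen} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd edn. Springer, 2003.

\bibitem{Bonomi} F.~Bonomi. On job assignment for a parallel system of processor sharing queues. \emph{IEEE Trans. Comput.} 39, 858--869, 1990.

\bibitem{Bramson} M.~Bramson. Stability of join the shortest queue networks. \emph{Ann. Appl. Probab.} 21, 1568--1625, 2011.

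\bibitem{BLP} M.~Bramson, Y.~Lu, B.~Prabhakar. Decay of tails at equilibrium for FIFO join the shortest queue networks. \emph{Ann. Appl. Probab.} 23, 1841--1878, 2013.

\bibitem{CK} S.~B.~Connor, W.~S.~Kendall. Perfect simulation of $M/G/c$ queues. \emph{Adv. Appl. Probab.} 47, 1039--1063, 2015.

\bibitem{Graham} C.~Graham. Perfect simulation of Markovian load balancing queueing networks in equilibrium. arXiv:2407.03756, 2024.

\bibitem{GHSW} V.~Gupta, M.~Harchol-Balter, K.~Sigman, W.~Whitt. Analysis of join-the-shortest-queue routing for web server farms. \emph{Perform. Eval.} 64, 1062--1081, 2007.

\bibitem{GW} V.~Gupta, N.~Walton. Load balancing in the nondegenerate slowdown regime. \emph{Oper. Res.} 67, 281--294, 2019.

\bibitem{KS} W.~H.~Kautz, R.~C.~Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10, 363--377, 1964.

\bibitem{Kelly} F.~P.~Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

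\bibitem{Simon} H.~A.~Simon. On a class of skew distribution functions. \emph{Biometrika} 42, 425--440, 1955.

\bibitem{Whitt} W.~Whitt. Deciding which queue to join: some counterexamples. \emph{Oper. Res.} 34, 55--62, 1986.

\bibitem{You} W.~You. Routing information and stationary limits in many-server load balancing. arXiv:2611.19766, 2026.

\end{thebibliography}

\end{document}
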